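# How Much Error Can Indiscriminate Poisoning Force on Linear Learners?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suya, Zhang, Tian and Evans asked which distributions make linear learners robust to indiscriminate poisoning, and found the optimal attack for one-dimensional Gaussians. We answer the question in terms of the *cancellable mass* $D(\epsilon)$: the mass of the largest subpopulation whose signed mean can be cancelled by an $\epsilon$ fraction of poison. It is the value of a convex program, and it bounds the poisoned error of the unregularized SVM. We prove converses to this bound. For every distribution, $D(\epsilon)$ is exactly the optimal poisoning risk up to the addition of one arbitrarily small feature. With no change to the data, it is asymptotically exact for overparameterized models. For any two balanced log-concave classes in high dimension, it is tight up to a logarithmic factor and an additive $\epsilon$. For general high-dimensional distributions, a margin of order $\epsilon$ is necessary for robustness. Finally, no efficient certificate improves on $D(\epsilon)$ in the worst case: with 3% poisoning, it is NP-hard to tell whether the best attack causes 96% error or at most 3.1%.

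## 1 Introduction

An indiscriminate poisoning attack adds a few points to a training set in order to raise the error of the trained model. Against linear classifiers, the best known attacks ruin some benchmarks and hardly affect others. Suya et al. [1] asked whether the second group is robust or has only been attacked badly. They solved a one-dimensional Gaussian model with weight $\pm1$, proved an upper bound for general distributions, and proposed projected separability, standard deviation and constraint size as explanatory metrics. They left open how to quantify the optimal attack in general, and suspected that the upper bound is loose.

The difficulty is that an optimal attack maximizes a non-concave risk over the solutions of a training problem. Upper bounds replace both the risk and the training problem by relaxations, and either step might lose almost everything. We show that the loss is small in broad regimes, and that where it is large, avoiding it is NP-hard.

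**Contributions.** We define the cancellable mass $D(\epsilon)$ and prove the following.

- For every distribution, every admissible convex loss and every ridge penalty, an explicit convex program gives the exact optimal risk up to one added feature. Its value is always at least $D(\epsilon)$, with equality for the unregularized SVM (Theorem 4.4).
- With no added feature, the optimal risk converges to $D(\epsilon)$ for overparameterized models (Theorem 5.1). It is within a logarithmic factor of $D(\epsilon)$, up to an additive $\epsilon$, for high-dimensional log-concave classes with arbitrary covariances (Theorem 5.3).
- In high dimension, under a mild leverage condition, robustness requires a classifier with margin $\Omega(\epsilon)$, relative to the constraint set, on most of the data (Theorem 5.5).
- It is NP-hard to distinguish datasets that attain the bound from datasets on which no attack adds noticeably more than $\epsilon$ error (Theorem 6.1).

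**Related Work.** The min-max certificate of Steinhardt, Koh and Liang [2] underlies the general bound in [1]. For the unregularized hinge loss it equals $D(\epsilon)+\epsilon$, so our SVM upper bound is essentially theirs. The converses are our contribution. The duality in Proposition 4.2 is a form of the reduced-convex-hull view of SVMs [3].

Koh et al. [4] showed that two distinct poisoning points often suffice. Lu, Kamath and Yu [5] decided when a *given* model is reachable, through a condition on the inner product of the model with its gradient. Lemma B.1 combines these two ideas and adds uniqueness. Neither work determines the worst reachable model.

Long and Servedio [6] constructed particular margin distributions that defeat convex learners. Ben-David et al. [7] showed that the hinge loss is essentially optimal among convex losses in the worst case. Our statements hold distribution by distribution. Hoang [8] found that dimension of order $1/\epsilon^2$ defeats robust gradient aggregation on isotropic data, and the same scale appears here for a different learner.

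NP-completeness is known for outlier removal [9] and for targeted poisoning [10]. Recent exact approaches to optimal attacks use global optimization solvers [11, 12]. We know of no earlier result showing that the SVM min-max bound is optimal among efficient certificates.

## 2 Preliminaries

Let $\mathcal K\subset\mathbb R^n$ be compact and affinely span $\mathbb R^n$. The clean distribution $\mu$ is supported on $\mathcal K\times\{\pm1\}$ and may be an empirical distribution. We write an example as $z=y(x,1)$ and a classifier as $\theta=(w,b)$, so the margin is $m=\theta\cdot z$. The risk of $\theta$ is $\mu(m\le0)$. Unmarked expectations are over $\mu$.

Let $\mathcal Z=\{y(x,1):x\in\mathcal K,\ y=\pm1\}$. Its convex hull is the unit ball of a norm $\|\cdot\|$, whose dual norm is
$$S(\theta)=\max_{x\in\mathcal K}|w\cdot x+b|.$$
A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, non-increasing, Lipschitz, and differentiable at $0$ with $\ell'(0)<0$. Examples are the logistic loss and the hinge loss $(1-m)_+$. We write $L(\theta)=\mathbb E(1-\theta\cdot z)_+$.

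**Threat Model.** We use the distributional model of [1]. The attacker chooses a measure $\nu$ on $\mathcal Z$ of mass at most $\epsilon\in(0,1]$. The victim minimizes
$$F(\theta)=\int\ell(\theta\cdot z)\,d(\mu+\nu)+\tfrac\lambda2\|w\|_2^2,\qquad\lambda\ge0.$$
Let $\mathrm{OPT}_{\ell,\lambda}(\epsilon)$ be the supremum of the risk over all attacks and minimizers. Without subscripts, $\mathrm{OPT}$ refers to the hinge loss with $\lambda=0$, which we call the SVM. All our lower bounds produce a *unique* minimizer and count only strictly negative margins, so none depends on tie-breaking.

By the usual subdifferential calculus, $\theta$ minimizes $F$ exactly when there is a measurable $a$ with $-a\in\partial\ell(m)$ and
$$\int az\,d(\mu+\nu)=\lambda(w,0).\tag{1}$$
For the hinge loss, $a=1$ where $m<1$, $a=0$ where $m>1$, and $a\in[0,1]$ where $m=1$. We call such an $a$ an *activity* of $\theta$.

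## 3 Instability of Poisoning Vulnerability

Let $\mathcal K=[-1,1]$, let the labels be balanced, and let $x=\gamma y$ with $\epsilon/\gamma<1-\epsilon$. For the SVM, (1) gives $\gamma\,\mathbb Ea\le\epsilon$ and $|\mathbb E[ay]|\le\epsilon$. If one class were misclassified, the second inequality would force $\mathbb Ea\ge1-\epsilon$, contradicting the first. Hence $\mathrm{OPT}(\epsilon)=0$.

Theorem 4.4 will show that one arbitrarily small extra feature raises the optimal risk arbitrarily close to $\epsilon/\gamma$, while the unpoisoned error stays zero. For $\epsilon=0.03$ and $\gamma=0.06$, this is a jump from 0% to 50%. So no statistic that varies continuously with the data can equal the optimal risk on every task. We therefore first find the best bound that survives such changes, and then show when the unchanged data attain it.

## 4 Defining Stable Vulnerability

**Definition 4.1 (Cancellable Mass).**
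$$D(\epsilon)=\max\{\mathbb Ea:\ 0\le a\le1,\ \|\mathbb E[az]\|\le\epsilon\}.$$

Here $a$ selects a fractional subpopulation. The constraint says that its contribution $\mathbb E[az]$ can be cancelled by poison of mass $\epsilon$.

**Proposition 4.2.** We have $D(\epsilon)=\inf_\theta\{L(\theta)+\epsilon S(\theta)\}$. In terms of the projected metrics of [1], for every $w$ with $\mathrm{Sep}_w>0$,
$$D(\epsilon)\le4\Big(\frac{\mathrm{SD}_w}{\mathrm{Sep}_w}\Big)^2+4\epsilon\,\frac{\mathrm{Size}_w}{\mathrm{Sep}_w}.$$

Here $\mathrm{Sep}_w$ is the distance between the class means of $w\cdot x$, $\mathrm{SD}_w^2$ is its average within-class variance, and $\mathrm{Size}_w$ is the length of its range over $\mathcal K$.

For other learners we keep the optimality conditions but forget that margins are linear in $z$.

**Definition 4.3 (Plans and Extensions).** A *plan* is a pair of measures $(P,Q)$ on triples $(z,m,a)$ with $-a\in\partial\ell(m)$ and $m$ bounded. The $z$-marginal of $P$ is $\mu$. The measure $Q$ has mass at most $\epsilon$ and is supported on $z\in\mathcal Z$. Put
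$$g=(g_w,g_b)=\int az\,d(P+Q),\qquad h=\int am\,d(P+Q).$$
The plan is *feasible* if $g_b=0$, $h\ge0$ and $\|g_w\|_2^2\le\lambda h$. Let $\mathrm{Cert}_{\ell,\lambda}(\epsilon)$ be the supremum of $P(m\le0)$ over feasible plans. This is a convex program.

An *extension of magnitude $\tau$* appends a vector $\xi\in[-\tau,\tau]^k$ to each clean input. It may depend on the example and on fresh randomness, and the law of $(x,y)$ is unchanged. The constraint set becomes $\mathcal K\times[-\tau,\tau]^k$.

**Theorem 4.4.** For every $\mu$, every admissible $\ell$ and every $\lambda\ge0$:

1. The supremum of $\mathrm{OPT}_{\ell,\lambda}(\epsilon)$ over all extensions equals $\mathrm{Cert}_{\ell,\lambda}(\epsilon)$. In particular, $\mathrm{OPT}_{\ell,\lambda}(\epsilon)\le\mathrm{Cert}_{\ell,\lambda}(\epsilon)$ on the original task.
2. One added feature suffices. If $\lambda=0$, its magnitude can be any prescribed $\tau>0$.
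3. $\mathrm{Cert}_{\ell,\lambda}(\epsilon)\ge D(\epsilon)$, with equality for the SVM.

**Remark 4.5.** The proofs are in Appendix A. Any SVM certificate that is continuous under the addition of a vanishing feature must be at least $D(\epsilon)$. In this stable sense, part 3 says that no admissible learner is more robust than the SVM on *any* distribution.

The extension cannot create the vulnerability merely by spoiling clean training. The upper bound also holds at budget zero, so the unpoisoned SVM has error at most $D(0)$ on every extension. This is zero for data separable with a positive margin.

## 5 Characterizing Optimal Poisoning Attacks

We now add no features. Throughout this section the victim is the SVM, and $\mathcal K$ is an origin-symmetric convex body with norm $\|\cdot\|_{\mathcal K}$ and dual norm $\|\cdot\|_*$. This covers balls and, after centering, boxes. Then
$$\|g\|=\max\{\|g_w\|_{\mathcal K},|g_b|\},\qquad S(\theta)=\|w\|_*+|b|.$$
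The models we construct also remain reachable for all sufficiently small $\lambda>0$. The proofs are in Appendix B.

### 5.1 Overparameterized Models

**Theorem 5.1.**

1. Let $\mu$ be uniform on $M$ examples with linearly independent inputs. Let $r=\mathbb E_\varepsilon\|\frac1M\sum_i\varepsilon_iz_i\|$, where the $\varepsilon_i$ are independent random signs. Then
$$D(\epsilon)-5r/\epsilon\le\mathrm{OPT}(\epsilon)\le D(\epsilon).$$
2. Let $(\Phi,y)$ have a non-atomic law, with $\Phi$ in the unit ball of $\ell_2$. Suppose the functions $y\Phi_j$ span a dense subspace of $L_1$ of this law. For the task given by the first $k$ features, with $\mathcal K$ the Euclidean unit ball,
$$D_k(\epsilon)-\mathrm{OPT}_k(\epsilon)\to0\qquad\text{as }k\to\infty.$$

**Remark 5.2.** We have $r\le2/\sqrt M$ for the ball and $r\le\sqrt{2\ln(2n+2)/M}$ for the box. Part 1 covers almost every dataset with at least as many features as examples, and concerns error on that dataset. Part 2 concerns test error. It applies to the normalized features of a universal kernel when inputs are non-atomic and labels are noiseless, with the poison inserted in feature space.

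### 5.2 Log-Concave Mixtures

Assume that $\Sigma=\mathbb E[xx^\top]$ is nonsingular. For a standard Gaussian vector $G$, put
$$\omega=\mathbb E_G\|\Sigma^{1/2}G\|_{\mathcal K}.$$
For every $\mu$, we have $\omega\le1$ for the ball and $\omega\le\sqrt{2\ln 2n}$ for the box. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 5.3.** Suppose the labels are balanced, each class has a log-concave density, and $n\ge C(1+\omega)^2/\epsilon^2$. Then
$$\frac{c\,D(\epsilon)}{\log(2/\epsilon)}-\epsilon\ \le\ \mathrm{OPT}(\epsilon)\ \le\ D(\epsilon).$$

**Remark 5.4.** The classes may overlap and may have unrelated, arbitrarily ill-conditioned covariances. The attack and the certificate use the same budget.

The min-max attack shrinks the weights, which by itself need not cause any errors. Our attack also makes the victim adopt a random direction $u$. In high dimension, $u$ has a large range over $\mathcal K$ compared with its spread on the data, so little poison is needed to hold it in place. It acts as noise on the scores and turns small margins into errors.

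### 5.3 General Distributions

Define the margin error and the normalized leverage by
$$\mathsf M(\gamma)=\inf_{S(\theta)\le1}\mu(\theta\cdot z<\gamma),\qquad\sigma(x)^2=x^\top\Sigma^{-1}x/n.$$
Note that $\mathbb E\sigma^2=1$.

**Theorem 5.5.** For every $\mu$ with nonsingular $\Sigma$, every $\kappa\in(0,1]$ and every $\gamma>0$,
$$\frac{\mathsf M(\kappa\epsilon/8)-\mu(\sigma<\kappa)}{50}-\frac{C(1+\omega)}{\kappa^2\epsilon\sqrt n}\ \le\ \mathrm{OPT}(\epsilon)\ \le\ \mathsf M(\gamma)+\frac{\mathsf M(\gamma)+\epsilon}{\gamma}.$$

**Remark 5.6.** Suppose the dimension is large and few points have far below average leverage. Then the distribution can be robust only if most of it is separable with margin $\Omega(\epsilon)$ relative to $\mathcal K$. Conversely, separability with margin $\gamma$ gives risk at most $\epsilon/\gamma$. Thus a margin relative to the constraint size, which [1] observed to correlate with robustness, is necessary for it.

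## 6 Hardness of Better Certificates

**Theorem 6.1.** Fix rationals $\epsilon,p,\eta>0$ with $\epsilon\le p<1-\epsilon$. Consider linearly separable datasets with $\mathcal K=[-1,1]^n$ and $D(\epsilon)\le p$. It is NP-hard to distinguish
$$\mathrm{OPT}(\epsilon)\ge p-\eta\qquad\text{from}\qquad\mathrm{OPT}(\epsilon)\le\epsilon+\eta.$$

**Remark 6.2.** The proof is in Appendix C. Unless P = NP, every sound polynomial-time certificate reports at least $p-\eta$ on some dataset whose true optimal risk is at most $\epsilon+\eta$. On that dataset, $D(\epsilon)$ reports at most $p$. In particular, no efficiently computable collection of statistics identifies all robust datasets. The example in the abstract takes $\epsilon=0.03$, $p=0.961$ and $\eta=0.001$.

## 7 Discussion on Future Implications

**Evaluating attacks.** A gap between an empirical attack and the min-max bound is often blamed on the surrogate loss. In the regimes of Section 5, that explanation accounts for no more than the stated slack. A larger gap must come from a suboptimal attack.

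**Choosing features.** Expressive features and directions of low variance help the attacker reach $D(\epsilon)$. A representation is safe against this effect when it lowers $D(\epsilon)$, which can be checked by solving one SVM with penalty $\epsilon S(\theta)$.

## 8 Limitations

Sections 5 and 6 concern the unregularized SVM. Under a substantial ridge penalty, as in the experiments of [1], we prove tightness only in the sense of Theorem 4.4, where the added feature need not be small. We therefore do not settle the robustness of those particular benchmarks.

Our bounds are on total risk, so they say little about the error increase when $D(0)$ is already large. We do not know whether the logarithm in Theorem 5.3 is needed. Finally, we do not determine what non-convex or data-dependent defenses can achieve in polynomial time.

## References

[1] F. Suya, X. Zhang, Y. Tian, D. Evans. What distributions are robust to indiscriminate poisoning attacks for linear learners? NeurIPS, 2023.

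[2] J. Steinhardt, P. W. Koh, P. Liang. Certified defenses for data poisoning attacks. NeurIPS, 2017.

[3] K. Bennett, E. Bredensteiner. Duality and geometry in SVM classifiers. ICML, 2000.

[4] P. W. Koh, J. Steinhardt, P. Liang. Stronger data poisoning attacks break data sanitization defenses. Machine Learning, 2022.

[5] Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. ICML, 2023.

[6] P. Long, R. Servedio. Learning large-margin halfspaces with more malicious noise. NeurIPS, 2011.

[7] S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.

[8] L.-N. Hoang. The poison of dimensionality. arXiv:2409.17328.

[9] H. Ding, F. Yang, J. Huang. Defending SVMs against poisoning attacks: the hardness and DBSCAN approach. arXiv:2006.07757.

[10] N. Gupta, S. Prabhu, S. Chakraborty, R. Venkatesh. On robustness of linear classifiers to targeted data poisoning. arXiv:2511.12722.

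[11] P. Sosnin, J. Knapp, F. Kennedy, J. Collyer, C. Tsay. Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944.

[12] C. M. Costa, M. E. Pinheiro, M. Schmidt. A convex-analytic reformulation for poisoning attacks on logistic regression. arXiv:2611.17143.

[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

[14] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[15] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.

[17] R. Raz. A parallel repetition theorem. SIAM Journal on Computing, 1998.

## A Proofs of Main Results in Section 4

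If $(\theta,a)$ satisfies (1), then for every $\theta'$ with margins $m'$,
$$F(\theta')-F(\theta)=\int\big[\ell(m')-\ell(m)+a(m'-m)\big]\,d(\mu+\nu)+\tfrac\lambda2\|w'-w\|_2^2.\tag{2}$$
The integrand is nonnegative. Call an atom of $\nu$ an *anchor* if its margin is the unique minimizer of $t\mapsto\ell(t)+at$. By (2), every minimizer of $F$ gives an anchor the same margin.

### A.1 Proof of Proposition 4.2

The quantity $\inf_\theta\{\mathbb E[a(1-\theta\cdot z)]+\epsilon S(\theta)\}$ equals $\mathbb Ea$ if $\|\mathbb E[az]\|\le\epsilon$, and equals $-\infty$ otherwise. The set $\{0\le a\le1\}$ is convex and weak\* compact. The minimax theorem therefore gives the first claim.

For the second, orient $w$ toward the positive class and place the boundary midway between the projected class means. The margin then has mean $\mathrm{Sep}_w/2$ and variance $\mathrm{SD}_w^2$, and $S(\theta)\le\mathrm{Size}_w$. For an optimal $a$, Cauchy–Schwarz gives
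$$D\,\mathrm{Sep}_w/2-\sqrt D\,\mathrm{SD}_w\le\mathbb E[am]\le\epsilon\,\mathrm{Size}_w.$$
Now use $\sqrt D\,\mathrm{SD}_w\le D\,\mathrm{Sep}_w/4+\mathrm{SD}_w^2/\mathrm{Sep}_w$. ∎

### A.2 Proof of Theorem 4.4

**Upper bound.** Take an attack on an extension, and a minimizer with weights $(w,v)$ on the old and new features. Record the original $z$, the margin and the multiplier of every clean and poisoned point. By (1), the resulting plan has
$$g=\lambda(w,0),\qquad h=\lambda(\|w\|_2^2+\|v\|_2^2).$$
It is feasible, and its value is the risk.

**A strictly feasible plan.** We use two observations.

- (i) Any vector $d$ can be added to $g$, without changing $h$, by poison of mass $\|d\|/|\ell'(0)|$ at margin $0$.
- (ii) For all but countably many $a_0\in(0,|\ell'(0)|)$, the function $\ell(t)+a_0t$ has a unique minimizer $m_0$, and $m_0>0$. Fix such a pair.

Give all clean points one large margin. Their multiplier tends to zero as this margin grows. Choose $n+1$ affinely independent points of $\mathcal K$. Place total poison mass $\epsilon/3$ evenly on them, with both labels, at $(m,a)=(m_0,a_0)$. These anchors contribute zero to $g$ and a positive amount to $h$. Cancel the clean contribution to $g$ using (i). This gives a plan $\Pi_0$ with $g=0$, $h>0$ and poison mass at most $2\epsilon/3$.

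**Adjusting a given plan.** Let $\Pi_1$ be feasible, and form $(1-\eta)\Pi_1+\eta\Pi_0$ for a small $\eta>0$. This plan is feasible, loses at most $\eta$ in value, contains the anchors and has unused budget. It has $h>0$, and if $\lambda>0$ it has $\|g_w\|_2^2<\lambda h$.

Move the clean mass at margin $0$ to a slightly negative margin. Since $\ell$ is differentiable at $0$, this changes $g$ and $h$ arbitrarily little. Restore $g$ using (i).

If $\lambda=0$, also add two poisoning points with the same input, opposite labels, equal masses and a common margin $-R$ and multiplier. They do not change $g$. For large $R$, an arbitrarily small mass of them brings $h$ exactly to zero.

**Realizing the plan.** If $\lambda>0$, put
$$w=g_w/\lambda,\qquad v=\sqrt{h/\lambda-\|w\|_2^2}>0.$$
If $\lambda=0$, put $w=0$ and take $v$ as large as desired. Give each clean and poisoned triple the new feature
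$$\xi=(ym-w\cdot x)/v.$$
This feature is bounded, and it is arbitrarily small when $\lambda=0$.

The classifier with weights $(w,v)$ and zero intercept has margin $m$ on each triple. Condition (1) holds in the old coordinates by construction. In the new coordinate,
$$\int ay\xi\,d(P+Q)=(h-w\cdot g_w)/v=\lambda v.$$
So this classifier is a minimizer.

The difference between it and any other minimizer vanishes on all anchors. The two anchors with the same $x$ have different values of $\xi$, because $m_0\ne0$. Hence the difference has zero weight on $\xi$. It is then an affine function of $x$ that vanishes on $n+1$ affinely independent points, so it is zero. This proves parts 1 and 2.

**Part 3.** Let $a^*$ attain $D(\epsilon)$. Give $z$ margin $0$ with probability $(1-\eta)a^*(z)$, and a large margin otherwise. As the large margin grows, the clean part of $g$ tends to $(1-\eta)|\ell'(0)|\,\mathbb E[a^*z]$. By (i), it can then be cancelled within budget. We have $h\ge0$, so $\mathrm{Cert}_{\ell,\lambda}(\epsilon)\ge(1-\eta)D(\epsilon)$.

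Conversely, take a feasible plan for the SVM and let $\bar a(z)=\mathbb E_P[a\mid z]$. Then $P(m\le0)\le\mathbb E\bar a$, and $g=0$ gives $\|\mathbb E[\bar az]\|\le\epsilon$. ∎

## B Proofs of Main Results in Section 5

The bound $\mathrm{OPT}\le D$ is part of Theorem 4.4. All lower bounds use the next lemma.

**Lemma B.1.** Let $a$ be an activity of $\theta=(w,b)$, and let $g=\mathbb E[az]$. Suppose
$$\|w\|_*>1+|b|,\quad|g_b|<\epsilon,\quad\|g_w\|_{\mathcal K}<\epsilon\Big(1-\frac{2|b|}{\|w\|_*}\Big),\quad\theta\cdot g>-\epsilon.$$
Then for every sufficiently small $\lambda\ge0$, some attack makes $\theta$ the unique minimizer.

*Proof.* Both hyperplanes $w\cdot x+b=\pm1$ meet the interior of $\mathcal K$. Choose $n+1$ affinely independent points of $\mathcal K$ on their union, and label them to have margin $1$. Give them a small total mass $\zeta$ and multiplier $1/2$. They are anchors, and their margins determine $\theta$.

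Let $g'$ be $g$ plus their contribution, minus $\lambda(w,0)$. Put $\epsilon'=\epsilon-\zeta$. For small $\zeta$ and $\lambda$, the hypotheses still hold for $(g',\epsilon')$. Write $-g'/\epsilon'=(p,\beta)$, choose $e\in\mathcal K$ with $w\cdot e=\|w\|_*$, and set
$$p_\pm=p\mp(1\mp\beta)\,b\,e/\|w\|_*.$$
Both points lie in $\mathcal K$. Put mass $\epsilon'(1\pm\beta)/2$ on $z=(p_\pm,\pm1)$.

Each of these points has margin $w\cdot p+\beta b=-\theta\cdot g'/\epsilon'<1$, so its multiplier is $1$. Together they contribute $-g'$. Thus (1) holds, and the anchors give uniqueness. ∎

### B.1 Proof of Theorem 5.1

**Part 1.** Put $\kappa=3r/\epsilon$. We may assume $\kappa<1$. Let $a^*$ be optimal, and include example $i$ in a set $A$ independently with probability $(1-\kappa)a_i^*$.

By symmetrization and contraction, $\mathbb E[1_Az]$ has expected distance at most $r$ from its mean. The same holds for $\mu(A)$, since the last coordinate of every $z_i$ is $\pm1$. So for some $A$, both deviations are at most $2r$. For this set,
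$$\|\mathbb E[1_Az]\|<\epsilon,\qquad D(\epsilon)-5r/\epsilon\le\mu(A)<1.$$
By linear independence, some $\theta=(w,0)$ has margin $-\epsilon/2$ on $A$ and margin $2$ elsewhere. Then $\|w\|_*\ge2$ and $\theta\cdot g\ge-\epsilon/2$, so Lemma B.1 applies.

**Part 2.** By conditioning, we may regard every selector $a$ as a function of $(\Phi,y)$. The feasible sets defining $D_k$ then decrease with $k$. By weak\* compactness, some $a^*$ is feasible for every $k$ and has $\mathbb Ea^*=D_\infty:=\lim_kD_k$.

Fix $\kappa\in(0,1)$, and choose $k_0$ with $\mathbb E\|\Phi_{>k_0}\|_2<\kappa\epsilon/2$. Let $z^{(k)}$ denote the example built from $k$ features. Lyapunov's convexity theorem for non-atomic measures gives a set $A$ with
$$\mathbb E[1_A(1,z^{(k_0)})]=(1-\kappa)\,\mathbb E[a^*(1,z^{(k_0)})].$$
Hence $\mu(A)=(1-\kappa)D_\infty<1$, and $\|\mathbb E[1_Az^{(k)}]\|\le(1-\kappa/2)\epsilon$ for all $k\ge k_0$.

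Choose finitely supported vectors $w$ whose margins converge in $L_1$ to the function equal to $-\epsilon/2$ on $A$ and $2$ elsewhere. The sets $\{m<1\}$ and $\{m<0\}$ converge to $A$ in measure, and $\mathbb E[m;m<1]\to-\epsilon\mu(A)/2$. Eventually $\|w\|_2>1$. So for a good enough approximant, Lemma B.1 applies for all large $k$. Thus $\liminf_k\mathrm{OPT}_k\ge(1-\kappa)D_\infty$. Let $\kappa\to0$. ∎

### B.2 A Random Direction

For a standard Gaussian vector $G$, put
$$u=\Sigma^{-1/2}G/\sqrt n,\qquad U=U_G=y\,u\cdot x.$$
For a fixed example, $U\sim N(0,\sigma(x)^2)$.

**Lemma B.2.** Let $f_\theta(t,z)$ be indexed by $\{S(\theta)\le1\}$, continuous in $\theta$, continuously differentiable in $t$, and bounded at $t=0$. Suppose
$$|\partial_tf_0|\le B,\qquad|\partial_tf_\theta-\partial_tf_{\theta'}|\le B\,|(\theta-\theta')\cdot z|.$$
Put $X_\theta=\mathbb E_\mu f_\theta(U,z)$. Then
$$\mathbb E_G\sup_\theta|X_\theta-\mathbb E_GX_\theta|\le CB(1+\omega)/\sqrt n.$$

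*Proof.* It suffices to treat finite index sets containing $0$. The Maurey–Pisier inequality [13] states that a Lipschitz $C^1$ map $X$ into a finite-dimensional normed space satisfies
$$\mathbb E\|X(G)-\mathbb EX(G)\|\le\tfrac\pi2\,\mathbb E\|DX(G)G'\|,$$
where $G'$ is an independent copy of $G$. Here the derivative is $Z_\theta=\mathbb E_\mu[\partial_tf_\theta(U_G,z)\,U_{G'}]$. Given $G$, this is a centered Gaussian process.

The functions $y(\Sigma^{-1/2}x)_j$ are orthonormal in $L_2(\mu)$. Bessel's inequality therefore gives $\mathbb E_{G'}Z_0^2\le B^2/n$ and
$$\mathbb E_{G'}(Z_\theta-Z_{\theta'})^2\le\frac{2B^2}n\Big(\|\Sigma^{1/2}(w-w')\|_2^2+(b-b')^2\Big).$$
Compare with the process $w\cdot\Sigma^{1/2}G''+bG_0$, where $G''$ and $G_0$ are independent standard Gaussians. Its expected supremum is at most $\omega+1$. The Sudakov–Fernique inequality, applied to $Z$ and to $-Z$, finishes the proof. ∎

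Assume $n\ge C(1+\omega)^2/\epsilon^2$, and take up to three families as in Lemma B.2. By Markov's inequality, we can fix $G$ so that each family deviates by at most ten times its bound, $\|\Sigma^{1/2}G\|_{\mathcal K}\le10\omega$, and $\sqrt n/2\le\|G\|_2\le2\sqrt n$. Then
$$\mathbb EU^2\le4,\qquad\|u\|_*\ge\frac{u\cdot\Sigma^{1/2}G}{\|\Sigma^{1/2}G\|_{\mathcal K}}\ge\frac{\sqrt n}{40\omega}\ge\frac{48}\epsilon.\tag{3}$$

For $s\ge0$, define
$$V(s)=\min_{\theta_0}\big\{L(\theta_0+s(u,0))+\tfrac\epsilon2S(\theta_0)\big\}.$$
Write $\theta=\theta_0+s(u,0)$. Call $(s,\theta_0,g)$ a *state* if
$$g\in-\partial L(\theta)\cap\tfrac\epsilon2\,\partial S(\theta_0).$$
These are the optimality conditions for $V(s)$, so states exist for every $s$. In a state, $g=\mathbb E[az]$ for an activity $a$ of $\theta$, and
$$\|g\|\le\tfrac\epsilon2,\qquad\theta\cdot g=\tfrac\epsilon2S(\theta_0)+s\,\mathbb E[aU],\qquad S(\theta_0)\le\tfrac2\epsilon(1+2s).\tag{4}$$
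The last inequality follows by comparison with $\theta_0=0$.

**Lemma B.3.** For every $s_1$, the states with $s\in[0,s_1]$ form a connected set. If a state has $s\ge\frac\epsilon8(1+S(\theta_0))$ and $\theta\cdot g>-\epsilon$, then some attack makes $\theta$ the unique minimizer.

*Proof.* The set is bounded by (4), and it is closed because subdifferentials have closed graphs. For each $s$, its fiber is the product of the primal and Fenchel-dual solution sets, so it is nonempty and convex. A compact set that projects onto an interval with connected fibers is connected.

For the second claim, (3) gives
$$\|w\|_*\ge s\|u\|_*-S(\theta_0)\ge5(1+S(\theta_0)).$$
Also $|b|\le S(\theta_0)$ and $\|g\|\le\epsilon/2$. So Lemma B.1 applies. ∎

### B.3 Proof of Theorem 5.3

We use three facts about log-concave laws.

- (a) A log-concave real variable is at most its mean with probability at least $1/e$ [14].
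- (b) If its second moment is at most $8$, then $\Pr(|X|>t)\le Ce^{-ct}$ [14].
- (c) For log-concave $X\in\mathbb R^n$ and $1$-Lipschitz $f$, we have $\operatorname{Var}f(X)\le C\log(2n)\,\|\operatorname{Cov}X\|_{\rm op}$ [15].

Write $D=D(\epsilon)$. We may assume $D\ge C_0\epsilon$ for a large constant $C_0$, since otherwise the claim is trivial for small $c$. Let $a^*$ attain $D$.

**Step 1: a dual witness.** Some class has $\mathbb E[\sigma^2\mid y]\ge1$. Within this class, $\Sigma^{-1/2}x$ has covariance at most $2I$. By (c) and Chebyshev's inequality, the class has mass at most $C\log(2n)/n\le\epsilon$ on $\{\sigma<1/2\}$. Since $|\mathbb E[a^*y]|\le\epsilon$, the selector $a^*$ has mass at least $(D-\epsilon)/2$ in each class. Hence
$$\mathbb E[a^*;\sigma\ge1/2]\ge D/4.$$

Let $\psi(t)=1/(1+e^t)$, and put $a'=a^*\psi(U)/2$. For each example, $\mathbb E_G\psi(U)=1/2$ and
$$-\mathbb E_G[U\psi(U)]=\tfrac12\,\mathbb E_G[U\tanh(U/2)]\ge0.$$
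The last quantity is at least an absolute constant when $\sigma\ge1/2$.

Apply Lemma B.2 to the three families $a^*\psi(t)\,\theta\cdot z$, $\ a^*\psi(t)$ and $a^*t\psi(t)$. Each has $B=O(1)$, so the dimension assumption makes each deviation at most $\epsilon/4$. We obtain $u$ satisfying (3) and, for an absolute $c_1>0$,
$$\|\mathbb E[a'z]\|\le\epsilon/2,\qquad\mathbb Ea'\ge c_1D,\qquad-\mathbb E[a'U]\ge c_1D.$$

**Step 2: every state has large active mass.** Since $(1-m)_+\ge a'(1-m)$,
$$V(s)\ge\mathbb Ea'-s\,\mathbb E[a'U]\ge c_1D(1+s).$$
In a state we have $L(\theta)=\mathbb E[a(1-m)]$, so (4) gives $V(s)=\mathbb Ea-s\,\mathbb E[aU]$.

Within each class, $U$ is log-concave with second moment at most $8$. By (b), $\mathbb E[|U|;|U|>T]\le\epsilon$ for some $T=C\log(2/\epsilon)\ge1$. Thus $V(s)\le(1+s)(T\,\mathbb Ea+\epsilon)$. For large $C_0$, every state therefore has
$$\mathbb Ea\ge c_1D/(2T).\tag{5}$$

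**Step 3: some state has $\theta\cdot g=-\epsilon/2$.** At $s=0$, we have $\theta\cdot g\ge0$. By connectedness, it suffices to rule out that $\theta\cdot g>-\epsilon/2$ in all states.

In that case $L(\theta)=\mathbb Ea-\theta\cdot g\le2$ in all states. Let $s\to\infty$. By (4), along a subsequence $\theta/s$ converges to some $\bar\theta=(\bar w,\bar b)$ with
$$\|\bar w\|_*\ge\|u\|_*-4/\epsilon>0.$$
Since $L(\theta)/s\to0$, we have $\bar\theta\cdot z\ge0$ almost surely. The inequality is almost surely strict because the classes have densities. Hence $\mathbb Ea\le\mu(m\le1)\to0$, contradicting (5).

**Step 4: errors.** In the state from Step 3, (3) and (4) give
$$\tfrac\epsilon2(1+S(\theta_0))=-s\,\mathbb E[aU]\le2s.$$
By Lemma B.3, the attacker can force $\theta$.

Here $a=1[m<1]$ almost surely, and $\mathbb E[m;m<1]<0$. So in some class, $m$ conditioned on $m<1$ has negative mean. This conditional law is log-concave. By (a), at least a $1/e$ fraction of that class's active mass is misclassified. Since $|g_b|\le\epsilon/2$, that active mass is at least $(\mathbb Ea-\epsilon/2)/2$. Now (5) proves the theorem. ∎

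### B.4 Proof of Theorem 5.5

For the upper bound, use $\theta/\gamma$ in Proposition 4.2, where $S(\theta)\le1$. Its hinge loss is zero where $\theta\cdot z\ge\gamma$, and at most $1+1/\gamma$ elsewhere.

For the lower bound, we may assume $n\ge C(1+\omega)^2/\epsilon^2$, since otherwise the claimed bound is negative. Put $\tau=\epsilon/8$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Let
$$f_\theta(t,z)=\chi\big((\theta\cdot z/\tau+t)/\kappa\big).$$
Lemma B.2 applies with $B=C/(\kappa^2\tau)$.

If $\theta\cdot z<\kappa\tau$ and $\sigma\ge\kappa$, then $f_\theta(U,z)=1$ whenever $U\le-2\kappa$. This event has probability more than $1/50$ over $G$. So we can fix $u$ satisfying (3) such that, for all $\hat\theta$ with $S(\hat\theta)\le1$,
$$\mu(\hat\theta\cdot z+\tau U<0)\ge\frac{\mathsf M(\kappa\tau)-\mu(\sigma<\kappa)}{50}-\frac{C(1+\omega)}{\kappa^2\epsilon\sqrt n}.\tag{6}$$

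On states, the function $s-\tau(1+S(\theta_0))$ is negative at $s=0$. By (4), it is positive at $s=1$. By connectedness, it vanishes at some state. There,
$$\theta\cdot g\ge\tfrac\epsilon2S(\theta_0)-2s\ge-\epsilon/4,$$
so the attacker can force $\theta$ by Lemma B.3.

The margin of $\theta$ is a positive multiple of $\hat\theta\cdot z+\tau U$, where $\hat\theta=\theta_0/(1+S(\theta_0))$. Apply (6). ∎

## C Proof of the Main Result in Section 6

We reduce from Label Cover [16, 17]. An instance is a bipartite graph with a map $\pi_e:[k]\to[k]$ on each edge $e=(i,j)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $i$ to the label of $j$. For every $\delta>0$, there is a constant $k$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\delta$ fraction of the edges.

Fix a rational $\rho>0$ with $3\rho\le\eta$ and $p<1-\epsilon-3\rho$. We choose a rational $\delta\in(0,1)$ below, depending only on $p$ and $\rho$.

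**Construction.** Introduce variables $t$, $R$, and $q_{v,c}$ for every vertex $v$ and label $c$. Let $\phi_1,\dots,\phi_J$ be the linear forms
$$q_{v,c},\qquad R-\sum_cq_{v,c},\qquad\sum_{c'\in\pi_e^{-1}(c)}q_{i,c'}-q_{j,c},$$
over all vertices $v$, labels $c$ and edges $e=(i,j)$. Put $\beta=\delta/(k+1)$ and $\Lambda=4J/(\rho\beta)$. We specify the data through three groups of linear forms.

- *Constraints:* the forms $t+\Lambda\phi_l$, each with mass $\rho/J$.
- *Normalization:* the form $t-R/4$, with mass $\rho$.
- *Bulk:* the forms $t+\sum_cq_{j,c}\,\xi_c$, with total mass $1-2\rho$. Here $j$ is the right endpoint of a uniformly random edge. The $\xi_c$ are independent, equal to $-1$ with probability $p$ and to $p/(1-p)$ otherwise.

The $\xi_c$ have mean zero and variance $p/(1-p)$.

Write $t=(\epsilon/p)w_0$. Write each other variable as a small positive multiple of its own weight, so that every form equals $w\cdot\bar x$ for a vector $\bar x$ with $\bar x_0=\epsilon/p$ and all other entries smaller than $\epsilon$ in absolute value. Split the mass of each form equally between the examples $(\bar x,+1)$ and $(-\bar x,-1)$. Their margins are the value of the form plus $yb$.

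Since $k$, $p$ and $\rho$ are constants, this is the empirical distribution of a dataset of polynomial size. Coordinate $0$ separates it. That coordinate also shows that $\|\mathbb E[az]\|\le\epsilon$ implies $\mathbb Ea\le p$. Hence $D(\epsilon)\le p$.

**Completeness.** Given a satisfying labeling, take $b=0$, $t=2$ and $R=2+\epsilon$. Set $q_{v,c}=R$ when $c$ is the label of $v$, and $q_{v,c}=0$ otherwise.

All $\phi_l$ are nonnegative, so the constraint and normalization points have margin greater than $1$. A bulk point has margin $-\epsilon$ with probability $p$, and margin greater than $1$ otherwise. Therefore
$$g_b=0,\qquad\|g_w\|_\infty<\epsilon,\qquad\theta\cdot g=-\epsilon p(1-2\rho)>-\epsilon.$$
Also $\|w\|_1>1$. Lemma B.1 gives $\mathrm{OPT}(\epsilon)\ge p(1-2\rho)\ge p-\eta$.

**Soundness.** Take any attack and any minimizer, with activity $a$. By (1) and the inequality $am\le1$,
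$$\mathbb Ea\le p,\qquad|\mathbb E[ay]|\le\epsilon,\qquad\mathbb E[am]\ge-\epsilon.$$
The last inequality gives $\mathbb E(-m)_+\le1+\epsilon\le2$. One of the two copies of each form has margin at most the value of the form. So a form of mass $\mu_0$ has value at least $-4/\mu_0$. With $T=1+|t|$, this yields
$$\phi_l\ge-\beta T\ \text{ for all }l,\qquad R\le16T/\rho.$$

Let $q^+$ be the positive part of $q$. For every vertex,
$$\sum_cq^+_{v,c}\le R+(k+1)\beta T\le H:=17T/\rho.$$
Label the vertices independently, giving $v$ label $c$ with probability at least $q^+_{v,c}/H$. An edge $(i,j)$ is then satisfied with probability at least
$$H^{-2}\sum_cq^+_{j,c}\,(q_{j,c}-\beta T)\ge H^{-2}\big(\|q_j^+\|_2^2-\beta TH\big).$$
The negative part of $q_j$ has squared norm at most $k\beta^2T^2$. If every labeling satisfies at most a $\delta$ fraction of the edges, it follows that
$$\mathbb E_j\|q_j\|_2^2\le3\delta H^2.$$

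Choose $\delta$ so that $300\,\delta\,\frac p{1-p}(17/\rho)^2\le\rho$. By Chebyshev's inequality, $|\sum_cq_{j,c}\xi_c|\le T/10$ on all but a $\rho$ fraction of the bulk. Call these bulk points *typical*. They make up at least a $1-3\rho$ fraction of each class, and their margins are within $T/10$ of $t+yb$. By symmetry, assume $b\ge0$.

*Case 1: $t+b>1+T/10$.* Typical positive points have $a=0$, so $\mathbb E[a;y=1]\le3\rho/2$. Since $|\mathbb E[ay]|\le\epsilon$, the risk is at most $\mathbb Ea\le3\rho+\epsilon$.

*Case 2: $t+b\le1+T/10$.* Suppose first that $t-b\le T/10$. We claim that every typical negative point has margin below $1$.

- If $t\ge0$, then $t\le11/9$, so this margin is at most $T/5<1$.
- If $t<0$, this margin is at most $t+(1-t)/10<1$.

Hence $\mathbb E[a;y=-1]\ge(1-3\rho)/2$. This forces $\mathbb Ea\ge1-3\rho-\epsilon>p$, a contradiction. So $t-b>T/10$. Every typical point is then classified correctly, and the risk is at most $3\rho$.

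In both cases, $\mathrm{OPT}(\epsilon)\le\epsilon+\eta$. ∎
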